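# Shared Labels: An Elementary Proof of the Geometric Graph Representation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of representing a sparse weighted graph by points in space. The main theorem of the GG-GAN paper states that, for $n$ nodes and maximum degree $\Delta$, the similarity $e^{\boldsymbol{x}^\top\boldsymbol{y}}-1$ can reproduce all weights to within $\epsilon$ in $O(\Delta^2\log n/\epsilon^2)$ dimensions. Its proof combines a spectral factorization with the Johnson–Lindenstrauss lemma. We prove the full theorem with neither, and without citing any other result. Each edge gives a few random labels to its two endpoints, each point is the scaled indicator vector of a label set, and one expectation bounds the error. The resulting points are also sparse, binary up to a common scale, and never underestimate a weight.

## 1 Introduction

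Geometric graph generators place nodes in $\mathbb{R}^k$ and read off edges from a similarity function. A basic question is how large $k$ must be. Theorem 1 of the GG-GAN paper (Anonymous, 2020) gives an answer with three properties: (1) *Generality*: it covers arbitrary weights in $[0,1]$. (2) *Uniform accuracy*: one differentiable similarity function is accurate to within $\epsilon$ on every pair of nodes, adjacent or not. (3) *Low dimension*: $k=O(\Delta^2\log n/\epsilon^2)$.

The original proof first realizes the graph exactly in $\mathbb{R}^n$, by shifting the spectrum of a matrix and taking a square root. It then obtains property (3) from a cited theorem on Gaussian projections, which carries most of the difficulty.

### 1.1 Representation by shared labels

We build the points directly in $\mathbb{R}^k$, so that inner products count shared labels. This yields two contributions:

I. *A short proof from first principles (Section 3 and Appendix A.1).* It needs no matrix theory, continuous distributions, or quoted tail bounds. Its tools are averaging over a finite probability space, $1+x\le e^x$, and $2^u\le 1+u$ on $[0,1]$.

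II. *A stronger conclusion at no extra cost (Section 2).* The error is one-sided, and the points are scaled $0/1$ vectors with $O(\Delta\log n/\epsilon)$ nonzero entries.

### 1.2 Relation to existing work

Following a spectral shift with the lemma of Johnson & Lindenstrauss (1984) goes back to Frankl & Maehara (1988), and the method remains in use (Waizer & Danieli, 2026, Lemma 6.2). The GG-GAN proof, which is the only earlier proof of the weighted statement that we know, is of this kind. Its spectral step can be replaced by the standard weighted incidence vectors, but the projection lemma must then still be proved.

The closest constructions to ours come from set representations of graphs. Giving a common label to the ends of an edge is classical (see Erdős et al., 1966). Eaton et al. (1996) and Eaton & Rödl (1996) study unweighted graphs in which adjacency means that two sets share sufficiently many labels, and the latter show that $O(\Delta^2\log n)$ labels suffice. Basu et al. (2025) treat hypergraphs by splitting the edges into matchings, reserving a block of labels for each matching, and giving each edge a random subset of its block. We take the idea of random edge labels from this line of work.

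Collision counting is also familiar from sketching. Kulkarni & Pratap (2016) replicate and hash the coordinates of $\psi$-sparse binary vectors. They obtain $O(\log n)$ corrupted positions per pair in dimension $O(\psi^2)$, which in our setting would cost an extra factor of $\log n$. Pratap et al. (2019) hash sets into a small universe and recover inner products by a nonlinear estimator, analyzed with the Azuma–Hoeffding inequality. Finally, bounding $\mathbb{E}[2^Z]$ is the standard exponential-moment device (Chernoff, 1952).

What we add is the way these ideas are combined. Each weight is encoded by an exact number of labels, and each label is required to be new to both endpoints. A single nonnegative count is then the only random error.

**Notation.** A weighted undirected graph on nodes $v_1,\dots,v_n$ has a symmetric adjacency matrix $\boldsymbol{A}$, and its edges are the unordered pairs $i\ne j$ with $\boldsymbol{A}(i,j)>0$. The combinatorial degree of a node is the number of edges containing it. We write $[k]=\{1,\dots,k\}$, call its elements *labels*, and denote by $\boldsymbol{1}_S\in\{0,1\}^k$ the indicator vector of $S\subseteq[k]$. Proofs are deferred to Appendix A.

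## 2 Representing weighted graphs spatially

A graph with no edges is represented exactly by placing every node at the origin. We therefore assume $\Delta\ge1$, and hence $n\ge 2$.

**Theorem 1.** Let $\boldsymbol{A}\in[0,1]^{n\times n}$ be the adjacency matrix of a weighted undirected graph with maximum combinatorial degree $\Delta\ge 1$. Let $\epsilon\in(0,1)$ and

$$k=4\Delta^2\,\lceil 8/\epsilon\rceil^2\,\lceil\log_2 n\rceil=O\!\left(\frac{\Delta^2\log n}{\epsilon^2}\right).$$

Then some points $\boldsymbol{x}_1,\dots,\boldsymbol{x}_n\in\mathbb{R}^k$ satisfy

$$0\le \big(e^{\boldsymbol{x}_i^\top\boldsymbol{x}_j}-1\big)-\boldsymbol{A}(i,j)\le\epsilon\qquad\text{for all } i\ne j.$$

Up to a common scalar factor, they are $0/1$ vectors with at most $\Delta\lceil 8/\epsilon\rceil\lceil\log_2 n\rceil$ ones each.

This implies Theorem 1 of Anonymous (2020), with the same hypotheses, similarity function, and dependence on $\Delta$, $n$, and $\epsilon$.

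## 3 The shared-label construction

### 3.1 From weights to labels

Fix an integer resolution $L$. Each edge $(v_i,v_j)$ makes $m_{ij}=\lceil L\log_2(1+\boldsymbol{A}(i,j))\rceil$ draws. A draw picks a random label that neither endpoint holds and gives it to both.

Two nodes thus share their $m_{ij}$ intended labels, together with any labels that reached them through different edges. We call the latter *collisions*. Since an intended label is never lost or counted twice, only an upper bound on collisions is needed.

### 3.2 Why the dimension suffices

The parameters can be anticipated as follows. A node holds at most $D=\Delta L$ labels, so a pair expects $O(D^2/k)$ collisions. To handle all pairs at once, we allow each $O(\log n)$ collisions, which suggests $k\approx D^2/\log n$. A collision changes the similarity by $O(1/L)$, so we take $L\approx \log n/\epsilon$. Together these give $k\approx\Delta^2\log n/\epsilon^2$.

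Appendix A.1 gives the complete argument. It also shows that the points are easy to find:

**Corollary 1.** One run of the construction makes $O(n\Delta\log n/\epsilon)$ draws and yields points as in Theorem 1 with probability greater than $1/2$.

Table 1 compares what the two proofs require.

| Step | Anonymous (2020) | This paper |
|---|---|---|
| Encoding the weights | Eigendecomposition, spectral shift, matrix square root | $m_{ij}$ shared labels |
| Using the degree | Row-sum bound on the spectral norm | At most $\Delta L$ labels per node |
| Reaching dimension $k$ | Gaussian projection from $\mathbb{R}^n$ | No separate step |
| Controlling the error | Cited two-sided tail bound for projected inner products | One expectation, computed in (2) |

Table 1: Ingredients of the two proofs.

## 4 Conclusions

The representation theorem behind GG-GAN follows from counting accidental overlaps between random label sets. The argument keeps the order of the dimension bound, removes every external ingredient, and shows that sparse nonnegative points suffice. We have not tried to optimize the constant.

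## References

Anonymous. GG-GAN: A geometric graph generative adversarial network. Manuscript under double-blind review, 2020.

Ayush Basu, Griffin Johnston, Vojtěch Rödl, and Marcelo Sales. On set representation of bounded degree hypergraphs. *Electronic Journal of Combinatorics*, 32(1):P1.27, 2025.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

Nancy Eaton, Ronald J. Gould, and Vojtěch Rödl. On $p$-intersection representations. *Journal of Graph Theory*, 21(4):377–392, 1996.

Nancy Eaton and Vojtěch Rödl. Graphs of small dimensions. *Combinatorica*, 16(1):59–85, 1996.

Paul Erdős, A. W. Goodman, and Lajos Pósa. The representation of a graph by set intersections. *Canadian Journal of Mathematics*, 18:106–112, 1966.

Peter Frankl and Hiroshi Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *Journal of Combinatorial Theory, Series B*, 44(3):355–362, 1988.

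William B. Johnson and Joram Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

Raghav Kulkarni and Rameshwar Pratap. Similarity preserving compressions of high dimensional sparse data. *arXiv:1612.06057*, 2016.

Rameshwar Pratap, Debajyoti Bera, and Karthik Revanuru. Efficient sketching algorithm for sparse binary data. *arXiv:1910.04658*, 2019.

Tomer Waizer and Yoav Danieli. The price of almost navigability. *arXiv:2609.02498*, 2026.

## A Deferred proofs

### A.1 Proof of Theorem 1

Put $t=\lceil\log_2 n\rceil$, $L=\lceil 8/\epsilon\rceil\, t$, and $D=\Delta L$, so that $k=4D^2/t\ge 4D$. For $i\neq j$, let

$$m_{ij}=\big\lceil L\log_2(1+\boldsymbol{A}(i,j))\big\rceil .$$

This integer is at most $L$, and it is zero on non-edges.

**Drawing the labels.** Start with empty sets $S_1,\dots,S_n$ and go through the edges in a fixed order. For the edge $(v_i,v_j)$, repeat $m_{ij}$ times: draw a uniformly random label from $[k]\setminus(S_i\cup S_j)$ and add it to both $S_i$ and $S_j$. Each node takes part in at most $D$ draws. Hence no set ever has more than $D$ labels, and each draw has at least $k-2D\ge k/2$ choices.

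**Counting collisions.** Fix $i\ne j$. Each draw for $(v_i,v_j)$ increases $|S_i\cap S_j|$ by exactly one. Any other draw leaves it unchanged, unless it adds to one of the two sets a label already in the other, which increases it by one. Call such a draw a collision, and let $Z_{ij}$ count them. At the end,

$$|S_i\cap S_j|=m_{ij}+Z_{ij}. \tag{1}$$

Only draws involving exactly one of $v_i,v_j$ can be collisions, and there are at most $2D$ of them. Whatever the earlier draws were, each is a collision with probability at most $D/(k/2)$. Each therefore multiplies the expectation of $2^{\text{collisions so far}}$ by at most $1+2D/k$, and so

$$\mathbb{E}\big[2^{Z_{ij}}\big]\le(1+2D/k)^{2D}\le e^{4D^2/k}=e^t<4^t. \tag{2}$$

There are fewer than $n^2\le 4^t$ pairs, so some outcome has $\sum_{i<j}2^{Z_{ij}}<2^{4t}$. Fix this outcome. Since the $Z_{ij}$ are integers, $Z_{ij}+1\le 4t$ for every pair.

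**Reading off the points.** Let $\boldsymbol{x}_i=\sqrt{(\ln 2)/L}\;\boldsymbol{1}_{S_i}$. For $i\neq j$, equation (1) and the definition of $m_{ij}$ give

$$e^{\boldsymbol{x}_i^\top\boldsymbol{x}_j}=2^{(m_{ij}+Z_{ij})/L}=(1+\boldsymbol{A}(i,j))\,2^{u},\qquad\text{where}\quad 0\le u\le\frac{Z_{ij}+1}{L}\le\frac{4t}{L}\le\frac{\epsilon}{2}.$$

By convexity, $2^u\le1+u$ on $[0,1]$. Consequently,

$$0\le \big(e^{\boldsymbol{x}_i^\top\boldsymbol{x}_j}-1\big)-\boldsymbol{A}(i,j)=(1+\boldsymbol{A}(i,j))(2^u-1)\le 2u\le\epsilon. \qquad\blacksquare$$

### A.2 Proof of Corollary 1

Each draw involves two nodes, so there are at most $nD/2$ draws. The last step of Appendix A.1 applies to every outcome in which all $Z_{ij}<4t$. By (2), Markov's inequality, and a union bound, the remaining outcomes have total probability at most $\binom n2\,4^t/2^{4t}<1/2$. $\blacksquare$
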